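# The Minimax Rate n^{-1/(2d-1)} in Local Likelihood Scale-Space with a Sign-Restricted Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

SiZer draws inference about a smooth at a fixed bandwidth, and it is justified by root-n convergence of the empirical scale-space surface. We show that this justification does not extend in general to local likelihood with d ≥ 2 covariates. We study the local linear fit with the Gaussian kernel in four standard models whose linear predictor is confined to a half-line: negative binomial and gamma with the canonical link, Bernoulli with the log link, and Poisson with the identity link. Suppose that the design density is bounded above and below on an unknown convex subset of the unit cube, that the true predictor stays in a compact range, and that these fixed bounds are sufficiently wide. Then the minimax rate for the limiting surface is exactly n^{-1/(2d-1)} at one location and scale. It is exactly (log n/n)^{1/(2d-1)} in the supremum norm over a box of locations and a compact set of scales. The lower bounds hold even if the regression function is known and smooth, and the local likelihood estimator attains both rates. For designs on the whole cube, we give conditions under which the estimator has a non-Gaussian limit at rate n^{-1/d}.

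**Key words:** Convex support, Generalized linear models, Local likelihood, Minimax lower bound, Scale-space.

## 1 Introduction

Generalized linear models (Nelder and Wedderburn, 1972) relate the mean of a response to a linear predictor through a link function. Fan et al. (1995) studied their nonparametric version, in which a polynomial is fitted by maximizing a kernel weighted likelihood. In several standard models the predictor must lie in a half-line. This is harmless asymptotically for a compactly supported kernel with a shrinking bandwidth. The Gaussian kernel, however, gives positive weight to every observation, so each local fit must obey the restriction at every design point.

SiZer (Chaudhuri and Marron, 1999) uses the Gaussian kernel and treats the smooth at each bandwidth as a target in its own right. Chaudhuri and Marron (2000) proved that the resulting surface is estimated at the root-n rate, uniformly over compact sets of locations and scales. Li and Marron (2005) introduced a local likelihood version, and Ganguli and Wand (2007) treated additive models. Park and Huh (2013) formulated local likelihood SiZer for a one-parameter exponential family with a general link g. Their Theorems 1 and 2 state root-n Gaussian limits for one covariate and the canonical link, assuming that (g⁻¹)′ is uniformly continuous on the whole line. Their Section 5 proposes a local linear extension to d covariates and leaves it for future work.

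In this paper we ask how far that theory can follow the proposed method. A fit at a fixed bandwidth has only d + 1 parameters, so one might expect the root-n rate in every dimension. For the four models listed in Section 2 this is false, and we obtain three results.

First, let d ≥ 2 and let the design density be bounded above and below on an unknown convex subset of [0,1]^d. Over a sufficiently wide class of this kind, no estimator of the limiting slope surface converges faster than n^{-1/(2d-1)} at a point, or faster than (log n/n)^{1/(2d-1)} uniformly along a segment of locations. Moreover, under one fixed distribution, the local likelihood slope fluctuates by order n^{-1/(2d-1)} around every nonrandom centering (Theorem 2).

Second, local likelihood attains both rates over the whole class, with no smoothness condition on the support or on the regression function (Theorem 1). Thus the exponent and the logarithmic factor are exact.

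Third, the root-n Gaussian limit can fail even for the uniform design on the cube. When the restriction binds at a vertex, the rate is n^{-1/d} and the limit is of extreme value type (Theorem 3). For some ordinary log-linear means this happens at every sufficiently small fixed bandwidth.

Several lines of earlier work are related. Root-n normality in misspecified models (White, 1982; Fahrmeir, 1990) concerns interior pseudo-true values, while the usual theory of constrained estimation (Geyer, 1994) has a known constraint set. Here the constraints are generated by the sample. The closest phenomenon we know of occurs in misspecified empirical likelihood. Schennach (2007) showed that it can lose root-n consistency when the moment functions are unbounded, and Ghosh and Chaudhuri (2019) studied its degenerate weights. Those results concern a particular procedure. To our knowledge, no minimax rate slower than root-n has been established for a fixed-bandwidth likelihood fit with bounded covariates. Our rate is also slower than the rate (log n/n)^{1/d} at which the convex hull of the sample approaches the support in Hausdorff distance (Dümbgen and Walther, 1996).

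We borrow several ideas. The point mass in Lemma 1 corresponds to the singular part of a Burg entropy solution (Borwein and Lewis, 1993). Removing small caps is a standard device in support estimation (Korostelev and Tsybakov, 1993). The midpoint argument in Lemma 4 is adapted from the theory of maximum likelihood over convex classes (van de Geer, 1993). Extreme value limits are familiar for linear programming estimators (Knight, 2001).

Section 2 defines the estimator and its limit. Section 3 gives examples, including the construction behind the lower bounds. Section 4 contains the asymptotic results, and Section 5 discusses their scope. Two technical arguments are collected in Section 6.

## 2 Local likelihood SiZer with multiple covariates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from a distribution $P$, where $X$ has density $f$ with support $D\subset[0,1]^d$. Write $m(u)=E(Y\mid X=u)$ and $\eta=g(m)$. We consider four models whose log-likelihood, up to a term free of $z$, is

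$$\ell(z,y)=S(y)z-T(y)b(z),\qquad z<0.$$

| | Response and link | $\eta$ | $S$ | $T$ | $b(z)$ |
|---|---|---|---|---|---|
| (M1) | Negative binomial, canonical | $\log\{m/(m+\kappa)\}$ | $y$ | $\kappa$ | $-\log(1-e^z)$ |
| (M2) | Gamma, canonical | $-\kappa/m$ | $y$ | $\kappa$ | $-\log(-z)$ |
| (M3) | Bernoulli, log | $\log m$ | $y$ | $1-y$ | $-\log(1-e^z)$ |
| (M4) | Poisson, identity (sign reversed) | $-m$ | $1$ | $y$ | $-\log(-z)$ |

Here $\kappa>0$ is known. One of these models is fixed throughout. In each of them $b'$ is an increasing bijection of $(-\infty,0)$ onto $(0,\infty)$, and

$$E(T\mid X)=t(\eta(X)),\qquad E(S\mid X)=t(\eta(X))\,b'(\eta(X))$$

for a smooth positive function $t$. Direct calculation gives

$$-b(z)\le\log|z|,\qquad 0<b'(z)\le |z|^{-1},\qquad 0<b''(z)\le z^{-2}.\tag{1}$$

On each interval $[-R,0)$, with constants depending on $R$, we also have

$$b'(z)\ge c|z|^{-1},\qquad b''(z)\ge cz^{-2},\qquad |b(z)|\le C+\big|\log|z|\big|.\tag{2}$$

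For $L>1$, let $\mathcal P(L)$ be the class of distributions satisfying the following conditions.

(C.1) $D$ is a compact convex subset of $[0,1]^d$, and $1/L\le f\le L$ on $D$.

(C.2) $\eta$ is measurable, and $-L\le\eta\le-1/L$ on $D$.

With one covariate, a convex support can be rescaled to $[0,1]$. With several covariates, rescaling only places it inside the cube.

Let $H$ be a compact set of nonsingular bandwidth matrices, for example diagonal ones, and let $I\subset[0,1]^d$ be compact. For $(B,x)\in H\times I$ put

$$w(u)=w_{B,x}(u)=\exp\{-|B^{-1}(u-x)|^2/2\}.$$

We identify the local linear coefficients with the affine function $a(u)=\beta_0+\sum_j\beta_j(u_j-x_j)$. Thus $a(x)$ is the smooth and $\nabla a$ is the slope examined by SiZer. Let $\|a\|=\max_{[0,1]^d}|a|$, so that $|\nabla a|\le2\|a\|$.

Write $P_n$ and $P$ for sample and population averages. The estimator $\hat a=\hat a_{B,x}$ of Park and Huh (2013, Section 5) is a maximizer of

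$$M_n(a)=P_n\big[w\{Sa-Tb(a)\}\big]\quad\text{subject to } a(X_i)\le0\text{ for all }i.\tag{3}$$

The constraints say only that the likelihood is defined. We use the conventions $b(0)=\infty$ and $0\cdot\infty=0$, and define $\hat a$ arbitrarily if no maximizer exists.

The theoretical surface $a^*=a^*_{B,x}$ maximizes

$$M(a)=\int_D\omega\{\mu a-b(a)\},\qquad \omega=w\,t(\eta)f,\quad \mu=b'(\eta),\tag{4}$$

over the cone $\mathcal C_D=\{a:a\le0\text{ on }D\}$. Theorem 1 shows that $a^*$ is the probability limit of $\hat a$. Park and Huh center the estimator at its expectation instead. Theorems 2(iii) and 3 cover every nonrandom centering.

The letters $c$ and $C$ denote positive constants that may change from line to line. In statements uniform over $\mathcal P(L)$, they depend only on the model and on $d,L,H,I$.

Let $\Delta(u)$ be the distance from $u\in D$ to $\partial D$. A convex subset of the cube has surface area at most $2d$. Also, for $a\in\mathcal C_D$ we have $|a(u)|\ge|\nabla a|\Delta(u)$ and $\|a\|\le|a(u)|+\sqrt d\,|\nabla a|$. Hence

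$$\operatorname{vol}\{u\in D:\Delta(u)<r\}\le2dr,\qquad |a(u)|\ge c\|a\|\Delta(u)\quad(a\in\mathcal C_D,\ u\in D).\tag{5}$$

Since $\operatorname{vol}D\ge1/L$, the set $D$ contains a ball of radius $1/(4dL)$. Consequently $\int_D|a|\ge c\|a\|$ for every affine $a$.

**Lemma 1** *Suppose that $D$ is as in (C.1) and that $\omega,\mu$ are bounded away from zero and infinity on $D$. Then $M$ has a unique maximizer $a^*$, and $c\le\|a^*\|\le C$. It is the only nonzero member of $\mathcal C_D$ such that $b'(a^*)$ is integrable on $D$ and, for some $\lambda\ge0$ and $u^*\in D$,*

$$\int_D\omega\{\mu-b'(a^*)\}v=\lambda v(u^*)\ \text{ for all affine }v,\qquad\lambda a^*(u^*)=0.\tag{6}$$

*Proof.* By (2), (5) and dominated convergence, $M$ is finite and continuous on $\mathcal C_D\setminus\{0\}$. It is strictly concave. By (1),

$$M(a)\le-c\|a\|+\Big(\int_D\omega\Big)\log\|a\|,$$

while $M(-1)\ge-C$. This gives existence, uniqueness and the bounds.

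Let $\Lambda(v)$ be the integral in (6). For $a\in\mathcal C_D$, differentiate $M(a^*+ra)$ at $r=0+$. Monotone convergence gives $\Lambda(a)\le0$, and the choice $a=-1$ shows that $b'(a^*)$ is integrable. Thus $\Lambda$ is a linear functional that is nonnegative on affine functions nonnegative on $D$.

Put $\lambda=\Lambda(1)$. If $\lambda=0$, then $\Lambda=0$. Otherwise $\Lambda/\lambda$ is evaluation at a point $u^*$, which lies in every closed half-space containing $D$ and hence in $D$. Differentiating $M(ra^*)$ at $r=1$ gives $\Lambda(a^*)=0$.

Conversely, (6) and convexity of $b$ give $M(a)\le M(a^*)+\lambda a(u^*)\le M(a^*)$ for all $a\in\mathcal C_D$. ■

When $\lambda>0$ we say that the fit is *pinned* at $u^*$. The population score does not vanish at a pinned fit.

## 3 Examples

### 3.1 Small bandwidths

The restriction remains active at small bandwidths whenever the tangent plane of $\eta$ becomes positive somewhere on the support. Define

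$$\Pi_x=\{\gamma\in\mathbb R^d:\eta(x)+\gamma^T(u-x)\le0\text{ for all }u\in D\}.$$

**Proposition 1** *Let $P\in\mathcal P(L)$, and let $x$ be an interior point of $D$ at which $f$ is continuous and $\eta$ is differentiable. Let $a_h^*$ be the theoretical fit for $B=h\,\mathrm{Id}$, and let $\gamma_0$ be the Euclidean projection of $\nabla\eta(x)$ onto $\Pi_x$.*

(i) *As $h\to0$, we have $a_h^*(x)\to\eta(x)$ and $\nabla a_h^*\to\gamma_0$.*

(ii) *Suppose that $D=[0,1]^d$, $d\ge2$, $\nabla\eta(x)\notin\Pi_x$, and no coordinate of $\gamma_0$ is zero. Then $a_h^*$ is pinned at a vertex for all sufficiently small $h$.*

The proof is in the Appendix.

**Example 1.** Take (M2) or (M4), the uniform design on the cube with $d\ge2$, and $m(u)=\exp(\theta\sum_ju_j)$. At the center $x$ of the cube, $\Pi_x$ is the $\ell_1$ ball of radius $2|\eta(x)|$, while $\nabla\eta(x)$ has equal coordinates and $\ell_1$ norm $d|\theta\eta(x)|$. So if $|\theta|>2/d$, the fit at $x$ is pinned at a vertex for all small bandwidths.

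**Example 2.** Let $D$ be the disc inscribed in the unit square, with center $o$, and let $\eta$ depend only on $u_1$. If $\nabla\eta(x)\notin\Pi_x$, the Lagrange condition for the projection is

$$\nabla\eta(x)-\gamma_0=\tau\{\gamma_0/(2|\gamma_0|)+o-x\},\qquad\tau>0.$$

The second coordinate of $\gamma_0$ therefore has the sign of $x_2-1/2$. At such locations the slope surface shows a valley along an irrelevant covariate, and the valley persists as $h\to0$.

### 3.2 A design on a cylinder

Let $d\ge2$, fix $B$, and write $w_x=w_{B,x}$. Put

$$D_0=\{u\in[0,1]^d:(2u_1-1)^2+(2u_2-1)^2\le1\},\qquad p(\phi)=\Big(\frac{1+\cos\phi}2,\frac{1+\sin\phi}2,0,\dots,0\Big).$$

A *rim function* is an affine function of the form

$$a_{\alpha,\phi}(u)=\alpha_0\{(2u_1-1)\cos\phi+(2u_2-1)\sin\phi-1\}-\sum_{j=3}^d\alpha_ju_j,$$

where $\alpha=(\alpha_0,\alpha_3,\dots,\alpha_d)$ has positive coordinates. It is negative on $D_0$ except at $p(\phi)$, where it vanishes.

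A circular segment of depth $r$ has area $O(r^{3/2})$ and diameter $O(r^{1/2})$. Hence, uniformly for $\alpha$ in a compact subset of $(0,\infty)^{d-1}$, the set $N_r=\{u\in D_0:|a_{\alpha,\phi}(u)|<r\}$ satisfies

$$\operatorname{vol}N_r\le Cr^{d-1/2},\qquad\sup_{u\in N_r}|u-p(\phi)|\le Cr^{1/2}.\tag{7}$$

Since $d-1/2>1$, the functions $1/|a_{\alpha,\phi}|$ are uniformly integrable on $D_0$.

Given a smooth positive function $\mu$ on the cube, set $\eta=(b')^{-1}(\mu)$ and take $f$ proportional to $1_D/t(\eta)$. In (M1) and (M2) this is the uniform design on $D$. The criterion (4) is then a positive multiple of

$$M_D(a)=\int_Dw\{\mu a-b(a)\}.$$

Call $(w,\mu)$ a *rim pair* if the maximizer of $M_{D_0}$ is a rim function and $\lambda>0$.

**Lemma 2** (i) *For every $x_0$ there is a function $\mu$, with $\log\mu$ affine, such that $(w_{x_0},\mu)$ is a rim pair.*

(ii) *Suppose that $I$ contains a nondegenerate line segment. Then there are a smooth positive $\mu$ and a closed segment $I_0\subset I$ such that $(w_x,\mu)$ is a rim pair for all $x\in I_0$. The corresponding $\alpha$, $\lambda$ and $u^*$ are continuous on $I_0$, and $u^*$ is not constant.*

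*Proof.* (i) Choose any rim function $a_{\alpha,\phi}$ and any $\lambda>0$. With $w=w_{x_0}$, put

$$\Gamma(v)=\int_{D_0}wb'(a_{\alpha,\phi})v+\lambda v(p(\phi)).\tag{8}$$

The measure defining $\Gamma$ has its barycenter in the interior of $D_0$. So for affine $v$, $\Gamma(v)$ is a fixed positive multiple of $\int_Uv$, where $U\subset D_0$ is a ball around the barycenter. It follows that

$$\int_{D_0}we^v-\Gamma(v)\ge c\int_U|v|-C.$$

The left side therefore has an affine minimizer $v_0$. At the minimizer, $\mu=e^{v_0}$ satisfies $\int_{D_0}w\mu v=\Gamma(v)$ for all affine $v$. This is (6).

(ii) We first show that rim pairs form an open set in the supremum norm. By the uniqueness and the bounds in Lemma 1, the maximizer depends continuously on $(w,\mu)$. A member of $\mathcal C_{D_0}$ close to a rim function equals a nearby rim function minus a nonnegative constant. By uniform integrability, $\lambda=\int_{D_0}w\{\mu-b'(a^*)\}$ is continuous near a rim pair, and so it stays positive. Then (6) forces the constant to be zero. This proves openness and the continuity of $\alpha,\lambda,u^*$.

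Apply (i) at an endpoint $x_0$ of a segment in $I$. Choose a short segment $I_0=[x_0,x_1]\subset I$, with $x_1\ne x_0$, on which every $(w_x,\mu)$ is a rim pair. By compactness, this property survives small uniform changes of $\mu$. If $u^*(x_0)\ne u^*(x_1)$, we are done.

Otherwise, form (8) from the weight and the solution at $x_1$, with the angle increased by $\varphi$, and call the result $\Gamma_\varphi$. The ratio $w_{x_1}/w_{x_0}$ is the exponential of a nonconstant affine function. Hence the functions $w_{x_0}v+w_{x_1}v'$, with $v,v'$ affine, form a space of dimension $2(d+1)$. This space contains a unique $\chi_\varphi$ such that, for all affine $v$,

$$\int_{D_0}w_{x_0}\chi_\varphi v=0,\qquad\int_{D_0}w_{x_1}\chi_\varphi v=\Gamma_\varphi(v)-\Gamma_0(v).$$

As $\varphi\to0$, $\chi_\varphi\to0$ uniformly on the cube. By Lemma 1, replacing $\mu$ with $\mu+\chi_\varphi$ for a small $\varphi\ne0$ moves $u^*(x_1)$ and leaves $u^*(x_0)$ unchanged. ■

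In part (i), the true mean is log-linear in (M1), (M2) and (M4), and linear logistic in (M3).

The next lemma is the source of the lower bounds. Removing a set of volume $O(\delta^{2d-1})$ from the support changes the slope by at least a multiple of $\delta$. A *cap* of $D_0$ is its intersection with an open half-space.

**Lemma 3** *Take $\mu$ and $I_0$ from Lemma 2, with $I_0=\{x_0\}$ in case (i). There are $c_0,C_0,\delta_0>0$ with the following property. For each $x\in I_0$ and $0<\delta<\delta_0$ there is a cap $Q$, of volume at most $C_0\delta^{2d-1}$ and lying within distance $C_0\delta$ of $u^*(x)$, such that the maximizers $a^*$ of $M_{D_0}$ and $a'$ of $M_{D_0\setminus Q}$ at $x$ satisfy*

$$|\nabla a'-\nabla a^*|\ge c_0\delta.$$

*Proof.* Measure angles from the pinning point, and write $a_\varphi$ for $a^*$ rotated through $\varphi$. Thus $a^*=a_0$ and $u^*=p(0)$. Fix $\varepsilon\in(0,1)$ and put

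$$\varphi=\varepsilon\delta,\qquad\tau=\alpha_0(1-\cos\delta),\qquad Q=\{u\in D_0:a_\varphi(u)>-\tau\},\qquad D'=D_0\setminus Q.$$

The cap removes the arc $(\varphi-\delta,\varphi+\delta)$ of the rim, so it is slightly off center. Its volume and location follow from (7). Below, $C$ does not depend on $\varepsilon$. The $o(\cdot)$ terms refer to $\delta\to0$ with $\varepsilon$ fixed, and they are uniform in $x\in I_0$.

We first bound the maximum of $M_{D'}$ from below. Let $R_\psi$ be the rotation of the cylinder through the angle $\psi$. Then

$$M_{D_0}(a_\psi)=\int_{D_0}w(R_\psi u)\{\mu(R_\psi u)a_0(u)-b(a_0(u))\}\,du.$$

This function of $\psi$ has a bounded second derivative and is maximal at zero. Hence $M_{D_0}(a_\varphi)\ge M_{D_0}(a_0)-C\varepsilon^2\delta^2$.

The function $a_0-a_\varphi$ has gradient $O(\delta)$ and value $O(\delta^2)$ at $u^*$. So both $|a_0|$ and $|a_\varphi|$ are at most $C\delta^2$ on $Q$. By (2) and (7), deleting $Q$ changes each of the two criterion values by $O(\delta^{2d-1}\log(1/\delta))=o(\delta^2)$.

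Put $\tau'=(1-\varepsilon^2)\tau$. On $D'$ we have $a_\varphi+\tau'\le-\varepsilon^2|a_\varphi|$. Concavity and uniform integrability give

$$M_{D'}(a_\varphi+\tau')-M_{D'}(a_\varphi)\ge\tau'\int_{D'}w\{\mu-b'(a_\varphi+\tau')\}=\tau'\{\lambda+o(1)\}.$$

Combining these estimates, we obtain

$$M_{D'}(a')-M_{D'}(a_0)\ge\big\{\tfrac12\lambda\alpha_0-C\varepsilon^2-o(1)\big\}\delta^2.\tag{9}$$

Now let $v=a'-a_0$, and suppose that $|\nabla v|\le\varepsilon^2\delta$. Then $|v-v(u^*)|\le C\delta^2$ on $Q$. Also $\int_Qw|\mu-b'(a_0)|=o(1)$. By concavity and (6),

$$M_{D'}(a')-M_{D'}(a_0)\le\lambda v(u^*)-\int_Qw\{\mu-b'(a_0)\}v=\{\lambda+o(1)\}v(u^*)+o(\delta^2).$$

The point $p'=p(\varphi-\delta)$ belongs to $D'$, so $a'(p')\le0$. Since $|p'-u^*|\le\delta$,

$$v(u^*)\le-a_0(p')+\varepsilon^2\delta^2\le\big\{\tfrac12\alpha_0(1-\varepsilon)^2+\varepsilon^2\big\}\delta^2.$$

Therefore

$$M_{D'}(a')-M_{D'}(a_0)\le\big\{\tfrac12\lambda\alpha_0-\lambda\alpha_0\varepsilon+C\varepsilon^2+o(1)\big\}\delta^2.$$

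The product $\lambda\alpha_0$ is bounded below on $I_0$. For a small fixed $\varepsilon$ and all small $\delta$, the last display contradicts (9). The lemma follows with $c_0=\varepsilon^2$. ■

## 4 Asymptotic results

Put

$$r_n=n^{-1/(2d-1)},\qquad\bar r_n=(\log n/n)^{1/(2d-1)},\qquad\epsilon_n=(\log n/n)^{1/2}.$$

The fitted function can be positive on a part of $D$ that contains no design point. We control the error through the shape of that part. Let $s=\max(0,\max_D\hat a)$ and $\bar a=\hat a-s$, so that $\bar a\in\mathcal C_D$. If $s>0$, choose $u_0\in D$ with $\hat a(u_0)=s$, and define

$$\hat Q=\{u\in D:\hat a(u)>0\},\qquad\rho=\sup_{u\in\hat Q}|u-u_0|.$$

If $s=0$, let $\hat Q$ be empty and $\rho=0$. When $s>0$, following the segment from $u_0$ to $u$ shows that

$$|u-u_0|\le\rho\max\{1,|\bar a(u)|/s\},\qquad u\in D.\tag{10}$$

**Lemma 4** *With probability tending to one uniformly over $\mathcal P(L)$, the following holds for all $(B,x)\in H\times I$. The maximum in (3) is attained, and every maximizer satisfies*

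$$\|\hat a-a^*\|\le C\min(\rho,\sqrt s)+C\epsilon_n,\qquad\operatorname{vol}\hat Q\ge c\rho s^{d-1}.\tag{11}$$

*Proof. Step 1: boundedness.* By Chebyshev's inequality and a finite net on $\{\|a\|=1\}$, with probability tending to one uniformly,

$$P_nS\le C,\qquad c\le P_nT\le C,\qquad P_n[S|a|]\ge c\|a\|\ \text{ for all affine }a.$$

Then $M_n(a)\le-c\|a\|+P_n[wT]\log\|a\|$ for feasible $a$, and $M_n(-1)\ge-C$. By upper semicontinuity, maximizers exist and satisfy $c\le\|\hat a\|\le C$. In particular $\|\bar a\|\le C$ and $\bar a\not\equiv0$. Almost surely all $X_i$ are interior to $D$, so $\bar a(X_i)<0$.

*Step 2: a score inequality for $\bar a$.* The Kuhn–Tucker conditions give numbers $\pi_i\ge0$ such that

$$\sum_i\pi_iv(X_i)=P_n[wSv]\quad\text{for all affine }v.\tag{12}$$

If $\hat a(X_i)<0$, then $\pi_i=n^{-1}w(X_i)T_ib'(\hat a(X_i))$. If $\hat a(X_i)=0$, then $T_i=0$. Taking $v=1$ gives $\sum_i\pi_i\le C$. Put

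$$\nu_i=\pi_i-n^{-1}w(X_i)T_ib'(\bar a(X_i))\ge0.$$

All $\nu_i$ vanish if $s=0$. Suppose that $s>0$. By (1) and (2), for $-C\le z<0$,

$$|z-s|\{b'(z)-b'(z-s)\}\le s/|z|\le Csb'(z).$$

Thus $\nu_i|\bar a(X_i)|\le Cs\pi_i$. This also holds when $\hat a(X_i)=0$, because then $\nu_i=\pi_i$ and $|\bar a(X_i)|=s$. Hence $\sum_i\nu_i|\bar a(X_i)|\le Cs$.

From now on let $v=\bar a-a^*$. Since $a^*\le0$ on $D$, we have $-v(X_i)\le|\bar a(X_i)|$. Since $v(u_0)\ge0$ and $|\bar a(X_i)|\ge s$, (10) also gives

$$-v(X_i)\le2\|v\|\rho\,|\bar a(X_i)|/s.$$

Together with (12), these bounds show that, whether or not $s>0$,

$$P_n\big[w\{Tb'(\bar a)-S\}v\big]=-\sum_i\nu_iv(X_i)\le C\min(s,\rho\|v\|).\tag{13}$$

*Step 3: passing to the population.* The score at $a^*$ need not have finite variance, so we use the midpoint $a=(\bar a+a^*)/2$. It satisfies $a\in\mathcal C_D$, $c\le\|a\|\le C$, and $|v|\le2|a|$ on $D$. Put

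$$G=w\{Tb'(a)-S\}v,\qquad\sigma^2=P[v^2/a^2]\ge c\|v\|^2.$$

Since $b'$ is increasing, $P_nG$ is at most the left side of (13). By (6),

$$PG=\int_D\omega\{b'(a)-b'(a^*)\}v-\lambda\bar a(u^*)\ge c\sigma^2.$$

The inequality uses (2), $a-a^*=v/2$, $|a^*|\le2|a|$ and $\bar a(u^*)\le0$. In the Appendix we show that

$$|P_nG-PG|\le C(\sigma\epsilon_n+\epsilon_n^2)\tag{14}$$

simultaneously for all $(B,x,a,v)$ satisfying the bounds above, with probability tending to one uniformly. Therefore

$$\sigma^2\le C\min(s,\rho\sigma)+C\sigma\epsilon_n+C\epsilon_n^2,$$

which gives $\|v\|\le C\min(\rho,\sqrt s)+C\epsilon_n$.

It remains to account for $\|\hat a-\bar a\|=s$. We have $s\le C$. If $s>0$, then $\hat a$ vanishes somewhere on the segment from $u_0$ to $X_1$, so $s\le C\rho$. Thus $s\le C\min(\rho,\sqrt s)$, and the first part of (11) follows.

*Step 4: the volume of the cap.* Let $s>0$. The homothety with center $u_0$ and ratio $s/(2\|\bar a\|)$ maps $D$ into $\hat Q$. Hence $\hat Q$ contains a ball of radius $cs$. It also contains a point at distance at least $\rho/3$ from the center of that ball. Being convex, it contains a cone of volume at least $c\rho s^{d-1}$. ■

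Theorem 1 gives the rates attained by the local likelihood estimator.

**Theorem 1** *Let $d\ge2$ and $L>1$, and assume one of (M1)–(M4).*

(i) *There is a constant $C$ such that*

$$\sup_{P\in\mathcal P(L)}\Pr\Big\{\sup_{(B,x)\in H\times I}\|\hat a_{B,x}-a^*_{B,x}\|>C\bar r_n\Big\}\to0.$$

(ii) *For each $(B,x)\in H\times I$,*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(L)}\Pr\big\{\|\hat a_{B,x}-a^*_{B,x}\|\ge Ar_n\big\}=0.$$

*Proof.* (i) We use the ε-net theorem (Haussler and Welzl, 1987) in the following form. There is a constant $C_d$ such that, with probability tending to one uniformly over distributions on $\mathbb R^d$, every half-space of probability at least $C_d\log n/n$ contains a sample point.

The cap $\hat Q$ contains no sample point, so $\operatorname{vol}\hat Q\le C\log n/n$ for all $(B,x)$. By Lemma 4,

$$\min(\rho,\sqrt s)^{2d-1}\le\rho s^{d-1}\le C\log n/n.$$

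Since $\epsilon_n=o(r_n)$, the assertion follows.

(ii) To remove the logarithm, we show that only a few caps need to be considered. Work on the event of Lemma 4, with $A\ge1$. Suppose that $\delta\le\|\hat a-a^*\|<2\delta$, where $\delta=2^iAr_n$ for an integer $i\ge0$. For large $n$, (11) gives $\rho\ge c_1\delta$ and $s\ge c_1\delta^2$ with a fixed $c_1>0$. Choose integers $j,k\ge0$ such that

$$2^jc_1\delta\le\rho<2^{j+1}c_1\delta,\qquad s_k\le s<2s_k,\quad\text{where } s_k=2^kc_1\delta^2.$$

The ball of radius $4\delta$ around $\nabla a^*$ has a nonrandom net of mesh $2^{-j-2}\delta$ with at most $C2^{jd}$ points. Some point $\gamma$ of this net satisfies $|\gamma-\nabla\hat a|\le s/(2\rho)$. By (10),

$$|\gamma^T(u-u_0)-\bar a(u)|\le\tfrac12\max\{s,|\bar a(u)|\},\qquad u\in D.$$

Hence $\gamma^T(u-u_0)\le-s/2$ on $D\setminus\hat Q$, and $-3s/2<\gamma^T(u-u_0)\le s/2$ on $\hat Q$. Define

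$$Q(\gamma,r)=\Big\{u\in D:\gamma^Tu>\max_{u'\in D}\gamma^Tu'-r\Big\}.$$

The preceding bounds give

$$Q(\gamma,s_k/2)\subset\hat Q\subset Q(\gamma,4s_k).$$

A homothety of ratio $1/8$, centered at a maximizer of $\gamma^Tu$ on $D$, maps the last set into the first. So $Q(\gamma,s_k/2)$ contains no sample point and has volume at least

$$8^{-d}\operatorname{vol}\hat Q\ge cA2^{i+j+k}/n.$$

For fixed $i,j,k$, this set belongs to a nonrandom family of at most $C2^{jd}$ sets. The probability in (ii) is therefore at most

$$o(1)+C\sum_{i,j,k\ge0}2^{jd}\exp(-cA2^{i+j+k}),$$

and the sum tends to zero as $A\to\infty$. ■

Theorem 2 shows that neither rate can be improved, even for the slopes alone. Its infima range over all estimators.

**Theorem 2** *Let $d\ge2$, assume one of (M1)–(M4), and fix $(B,x)\in H\times I$. There are $L_0$ and $c>0$, depending only on the model and on $d,B,x,I$, such that the following hold for every $L\ge L_0$.*

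(i) *At the location $x$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\sup_{P\in\mathcal P(L)}\Pr\big\{|\tilde\gamma-\nabla a^*_{B,x}|\ge cr_n\big\}\ge\tfrac13.$$

(ii) *If $I$ contains a nondegenerate line segment, then*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\sup_{P\in\mathcal P(L)}\Pr\Big\{\sup_{x'\in I}|\tilde\gamma(x')-\nabla a^*_{B,x'}|\ge c\bar r_n\Big\}\ge\tfrac12.$$

(iii) *There is a single $P_0\in\mathcal P(L)$ under which every nonrandom sequence $\gamma_n\in\mathbb R^d$ satisfies*

$$\liminf_{n\to\infty}\Pr\big\{|\nabla\hat a_{B,x}-\gamma_n|\ge r_n\big\}>0.$$

*In each of (i) and (ii), the supremum may be restricted to distributions that share one known, infinitely differentiable $\eta$.*

*Proof.* Let $P_0$ be the distribution on $D_0$ constructed in Section 3.2. We take $\mu$ from Lemma 2(i) with $x_0=x$ for parts (i) and (iii), and from Lemma 2(ii) for part (ii).

For a cap $Q$ from Lemma 3, let $P_Q$ be $P_0$ conditioned on $X\notin Q$. It has the same $\eta$ as $P_0$, and its criterion is a positive multiple of $M_{D_0\setminus Q}$. For small $\delta$, all these distributions belong to one class $\mathcal P(L_0)$. With $q=P_0(X\in Q)\le C\delta^{2d-1}$, the laws of the samples satisfy

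$$P_0^n\ge(1-q)^nP_Q^n.\tag{15}$$

(i) Take $\delta=Ar_n$, with $A$ so small that $nq\le1/3$. The two slopes are at least $c_0\delta$ apart. Suppose that an estimator has error less than $c_0\delta/2$ with probability at least $1/2$ under $P_Q$. By (15), it has error at least $c_0\delta/2$ with probability at least $1/3$ under $P_0$.

(ii) Take $\delta=A\bar r_n$. As $x'$ ranges over $I_0$, the point $u^*(x')$ covers a nondegenerate arc. We can therefore choose $N\ge c/\delta$ locations whose pinning points are pairwise more than $2C_0\delta$ apart. Their caps $Q_1,\dots,Q_N$ are disjoint. Let $q_k=P_0(X\in Q_k)$. The likelihood ratios

$$Z_k=\frac{dP_{Q_k}^n}{dP_0^n}=\frac{1\{X_i\notin Q_k\text{ for all }i\}}{(1-q_k)^n}$$

have mean one under $P_0$. Their covariances are nonpositive, because $1-q_k-q_l\le(1-q_k)(1-q_l)$. Their average $\bar Z$ thus satisfies

$$\operatorname{Var}\bar Z\le N^{-1}\max_k(1-q_k)^{-n}\le C\delta\,n^{CA^{2d-1}},$$

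which tends to zero if $A$ is small enough.

Let $E$ be the event that the estimator is at supremum distance less than $c_0\delta/2$ from the slope surface of $P_0$. On $E$, its distance from the slope surface of each $P_{Q_k}$ is at least $c_0\delta/2$. Since $N^{-1}\sum_kP_{Q_k}^n(E)=P_0^n(E)+o(1)$, one of the $N+1$ error probabilities is at least $1/2-o(1)$.

(iii) By Theorem 1(ii), there is $A\ge1$ such that $|\nabla\hat a-\nabla a^*|\le Ar_n$ with probability at least $1/2$, for all $P\in\mathcal P(L_0)$ and all large $n$. Take $\delta=4Ar_n/c_0$, and consider the balls of radius $Ar_n$ around the slopes of $P_0$ and $P_Q$. By (15), under $P_0$ the vector $\nabla\hat a$ falls in each ball with probability at least $(1-q)^n/2$, which is bounded away from zero. The balls are at distance at least $2r_n$ from each other. So $\gamma_n$ is at distance at least $r_n$ from one of them. ■

By part (iii), $n^{1/2}(\nabla\hat a-\gamma_n)$ is not tight for any choice of $\gamma_n$, including the expectation if it exists. Hence neither Theorem 1 nor Theorem 2 of Park and Huh (2013) extends to this setting.

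Theorem 3 treats the full cube. Suppose that the fit is pinned and that no coordinate of $\nabla a^*$ vanishes, as in Example 1. After reflecting coordinates we may assume that $u^*=0$ and $a^*(u)=-\alpha^Tu$, where now $\alpha\in(0,\infty)^d$. Define

$$\Sigma=\int_D\omega b''(a^*)uu^T\,du,\qquad\xi=\int_D\omega b''(a^*)u\,du.$$

These are finite for $d\ge2$ by (1). Let $V$ be a random vector with density

$$f(0)\exp\Big\{-\frac{f(0)(\alpha^Ty)^d}{d!\,\alpha_1\cdots\alpha_d}\Big\},\qquad y\in(0,\infty)^d.$$

**Theorem 3** *Let $d\ge2$, $P\in\mathcal P(L)$ and $D=[0,1]^d$, and let $f$ be continuous on $D$. Fix $(B,x)$, and suppose that $a^*(u)=-\alpha^Tu$ with all $\alpha_j>0$ and with $\lambda>0$. Then*

$$n^{1/d}\Big(\hat\beta_0-\sum_j\hat\beta_jx_j\Big)=n^{1/d}\hat a(0)$$

*converges weakly to $\alpha^TV$, which has a Weibull distribution with shape $d$. If $d\ge3$, then $n^{1/d}(\nabla\hat a-\nabla a^*)$ converges weakly to*

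$$-\Sigma^{-1}(\lambda\,\mathrm{Id}+\xi\alpha^T)V,$$

*and the matrix multiplying $V$ is nonsingular. In particular, for every $d\ge2$, the coefficient vector has no root-n Gaussian limit under any nonrandom centering.*

*Proof.* Let $\zeta$ be the design point that minimizes $\alpha^TX_i$. Its density is $nf(u)\{P(\alpha^TX>\alpha^Tu)\}^{n-1}$. By Scheffé's lemma, $n^{1/d}\zeta$ converges weakly to $V$. Let $\tau_1<\tau_2$ be the two smallest values of $\alpha^TX_i$. Since $P(\alpha^TX\le r)$ is asymptotic to a multiple of $r^d$, the ratio $(\tau_1/\tau_2)^d$ is asymptotically uniform on $(0,1)$. Thus $(1-\tau_1/\tau_2)^{-1}=O_P(1)$.

Write $\hat a(u)=\hat a(0)-\hat\alpha^Tu$. By Theorem 1, $\hat\alpha^Tu=\{1+o_P(1)\}\alpha^Tu$ uniformly on the cube. Since $\hat a(\zeta)\le0$, every $X_i\ne\zeta$ satisfies

$$|\hat a(X_i)|\ge\hat\alpha^T(X_i-\zeta)\ge\{1-\tau_1/\tau_2-o_P(1)\}\,\alpha^TX_i.$$

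By (1), uniformly over these $i$ and over $z$ between $\hat a(X_i)$ and $a^*(X_i)$,

$$b'(z)+b''(z)|X_i|\le O_P(1)/|X_i|.\tag{16}$$

Let $P_n'$ be $P_n$ with the term at $\zeta$ omitted. Split its sums according to whether $|X_i|\le r$. On the first part use (16) and $E(T/|X|)<\infty$. On the second part use consistency, the mean value theorem and the law of large numbers. Letting $n\to\infty$ and then $r\to0$ gives

$$P_n'[wTb'(\hat a)]=\int_D\omega b'(a^*)+o_P(1),$$

$$P_n'\big[wT\{b'(\hat a)-b'(a^*)\}X\big]=\{\xi+o_P(1)\}\hat a(0)+\{\Sigma+o_P(1)\}(\nabla\hat a-\nabla a^*).$$

Taking $v=1$ in (12) and (6), we find that the weight $\pi_\zeta$ at $\zeta$ converges in probability to $\lambda>0$. Either $\hat a(\zeta)=0$, or (1) gives $|\hat a(\zeta)|\le T_\zeta/(n\pi_\zeta)$. Here $T_\zeta=O_P(1)$, because its mean given the design is bounded. Hence

$$\hat a(0)=\alpha^T\zeta+o_P(n^{-1/d}),$$

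which proves the first assertion.

Next apply (12) to the coordinate functions. Since $b'(a^*(u))|u|$ is bounded,

$$P_n\big[w\{S-Tb'(a^*)\}X\big]=\pi_\zeta\zeta+\{\xi+o_P(1)\}\hat a(0)+\{\Sigma+o_P(1)\}(\nabla\hat a-\nabla a^*)+O_P(n^{-1}).$$

The summands on the left have finite variance, and their mean is $\lambda u^*=0$ by (6). So the left side is $O_P(n^{-1/2})$, which is $o_P(n^{-1/d})$ for $d\ge3$. Solving for the slope gives the second assertion. Finally, $\Sigma$ is positive definite and $\det(\lambda\,\mathrm{Id}+\xi\alpha^T)=\lambda^{d-1}(\lambda+\alpha^T\xi)>0$. ■

## 5 Discussion

Fixing the bandwidth removes the smoothing bias, but in these models it can make the target very sensitive to the boundary of the design. For $d\ge6$, the rate $n^{-1/(2d-1)}$ is slower than the classical rate $n^{-1/(d+4)}$ for the gradient of a twice differentiable regression function (Stone, 1980).

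The minimax loss comes from not knowing the support. If $D$ is known, one can maximize $M_n$ over $\mathcal C_D$. The maximizer is bounded as in Step 1 of Lemma 4. Differentiating toward $a^*$ shows that it satisfies the inequality in (13) with right side zero. Step 3 then gives the uniform rate $(\log n/n)^{1/2}$ in every dimension. Theorem 3 shows that this modification matters even on the cube.

The proofs of Theorem 1(ii) and Theorem 2(i) use only that the single weight $w$ is smooth and positive on the cube. They therefore apply with $w\equiv1$. For $d\ge2$ and large $L$, the minimax rate over $\mathcal P(L)$ for the pseudo-true coefficients of an ordinary misspecified generalized linear model of type (M1)–(M4) is thus also $n^{-1/(2d-1)}$, and maximum likelihood attains it.

Our lower bounds do not apply to the logit link or to the Poisson log link, whose predictors range over the whole line. Each of (M1)–(M4) falls outside either the canonical link assumption or condition (A.2) of Park and Huh (2013). Our results therefore concern the extension of their theorems to the generality of their method. We have not treated fits of higher degree, nor identified the limit distribution on the cylinder.

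## 6 Appendix

**Proof of (14).** Consider all $(B,x,a,v)$ such that $(B,x)\in H\times I$, $a\in\mathcal C_D$, $c\le\|a\|\le C$, and $|v|\le2|a|$ on $D$. They form a bounded subset of a Euclidean space of fixed dimension.

By (1), $|G|\le C(S+T)|v/a|$. By (C.2), $E\{(S+T)^k\mid X\}\le k!\,C^k$ in all four models. Hence $P|G|^k\le k!\,C^k\sigma^2$ for $k\ge2$. Choose an $n^{-3}$-net within the parameter set, with cardinality polynomial in $n$. Bernstein's inequality and a union bound give (14) on the net, with probability tending to one uniformly over $\mathcal P(L)$.

Put $e_n(u)=n^{-1}+1\{\Delta(u)<1/n\}$, and consider two parameter values within distance $n^{-3}$. Where $\Delta\ge1/n$, (5) gives $|a|\ge c/n$ for both. Elsewhere we have $|v/a|\le2$. So by (1), their functions $v/a$ differ by at most $Ce_n$, and their functions $G$ differ by at most $C(S+T)e_n$.

By (5), both $Pe_n^2$ and $P[(S+T)e_n]$ are at most $C/n$. The two values of $\sigma$ therefore differ by at most $Cn^{-1/2}$. By Markov's inequality, $P_n[(S+T)e_n]\le\epsilon_n^2$ with probability at least $1-C/\log n$. This extends (14) from the net to the whole set. ■

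**Proof of Proposition 1.** Let $\mathcal B(z,z')=b(z)-b(z')-b'(z')(z-z')\ge0$. The fit $a_h^*$ minimizes

$$F_h(a)=h^{-d-2}\int_D\omega\,\mathcal B(a,\eta)$$

over $\mathcal C_D$. Put $k_x=\frac12(2\pi)^{d/2}b''(\eta(x))\,t(\eta(x))f(x)$. Since $\eta$ is bounded and is differentiable at $x$, we have $|\eta(u)-\eta(x)|\le C|u-x|$ on $D$.

(i) For $0<\theta<1$, the function $a(u)=\eta(x)+\theta\gamma_0^T(u-x)$ is at most $(1-\theta)\eta(x)<0$ on $D$. The substitution $u=x+hy$ and dominated convergence give $F_h(a)\to k_x|\theta\gamma_0-\nabla\eta(x)|^2$. Letting $\theta\uparrow1$, we obtain

$$\limsup_{h\to0}F_h(a_h^*)\le k_x|\gamma_0-\nabla\eta(x)|^2.\tag{17}$$

Define the affine function $\tilde a_h(y)=\{a_h^*(x+hy)-\eta(x)\}/h$. For $z<0$ and $z'\in[-L,-1/L]$, (2) gives $\mathcal B(z,z')\ge c\min\{(z-z')^2,1\}$. Hence

$$F_h(a_h^*)\ge c\int_{|y|\le1}\min\{(|\tilde a_h(y)|-C)_+^2,\ h^{-2}\}\,dy.$$

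By (17), the coefficients of $\tilde a_h$ stay bounded. Let $e+\gamma^Ty$ be any subsequential limit. Along that subsequence $a_h^*(u)\to\eta(x)+\gamma^T(u-x)$, so $\gamma\in\Pi_x$. Fatou's lemma gives

$$\liminf F_h(a_h^*)\ge k_x\{e^2+|\gamma-\nabla\eta(x)|^2\}.$$

Comparison with (17) forces $e=0$ and $\gamma=\gamma_0$.

(ii) Suppose that $\lambda=0$ along a sequence $h\to0$. By (6),

$$h^{-d-2}\int_D\omega\{b'(\eta)-b'(a_h^*)\}(u-x)\,du=0.$$

On a small fixed ball around $x$, the functions $a_h^*$ stay in a compact subset of $(-\infty,0)$. By dominated convergence, the contribution of this ball tends to $2k_x\{\nabla\eta(x)-\gamma_0\}$, which is not zero.

Outside the ball, $\omega\le Ce^{-c/h^2}$. Let $u^\circ$ be the vertex that maximizes $\gamma_0^Tu$. No coordinate of $\gamma_0$ vanishes, so $|a_h^*(u)|\ge c|u-u^\circ|$ for small $h$. Thus $b'(a_h^*)\le C/|u-u^\circ|$, which is integrable for $d\ge2$. The contribution from outside the ball therefore tends to zero, a contradiction. Hence $\lambda>0$ for all small $h$, and $u^*=u^\circ$. ■
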